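\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{\textbf{A Short Proof for Mis\`ere Bounded Greedy Nim}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Omiya, Yoshinaka and Shinohara characterized the P-positions of mis\`ere
$k$-Bounded Greedy Nim for every $k\geq 2$. We give a short, self-contained
proof of their theorem by writing its conditions as one congruence that is
symmetric in the two largest heaps. The known solutions of the normal play
game for $k\geq2$ and of mis\`ere Greedy Nim follow from it.
\end{abstract}

\section{Introduction}

An \emph{impartial game} is a two-player game of perfect information, free of
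chance, in which the available moves do not depend on whose turn it is. A
player left without a move loses under \emph{normal play} and wins under
\emph{mis\`ere play}.

The basic example is Nim, where a move takes a positive number of stones from
one of several heaps. Bouton~\cite{bouton} solved it under both conventions.
Schwartz~\cite{schwartz} limited each move to $k$ stones, which gives
$k$-Bounded Nim. Albert and Nowakowski~\cite{albert} allowed moves only in a
largest heap, which gives Greedy Nim. Imposing both restrictions gives
$k$-Bounded Greedy Nim, solved in normal play by Xu and Zhu~\cite{xu}.

The mis\`ere version was solved by Omiya, Yoshinaka and
Shinohara~\cite{omiya}. For $k\geq2$, their characterization has four cases,
two of which have three alternatives each. Their proof, the only earlier one
we know, checks 35 numbered transitions between classes of positions. It
treats separately the positions whose third largest heap has at most one stone
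and those where it has more. By their account, the second part closely follows
the argument of Xu and Zhu.

This paper proves the same theorem using two observations.
\begin{itemize}
\item All the cases say that the sizes of the two largest heaps correspond
under an involution of the residues modulo $k+1$, determined by the remaining
heaps. This relation is symmetric, so it does not matter which of the two
heaps is larger after a move. Only moves that go below the third heap need
attention. For those, the sizes involved lie among $k+1$ consecutive integers,
where congruence means equality.
\item Counting one extra heap of size $1$ among the remaining heaps removes
the distinction between a small and a large third heap.
\end{itemize}
The first observation extends the ``stable moves'' of~\cite{omiya}, which are
the moves that do not go below the second heap. The winning moves we obtain
are those of~\cite{omiya}, now given by one formula. The second observation
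comes from a standard device: mis\`ere play is normal play with one forced
move appended. This is a sequential compound in the sense of Stromquist and
Ullman~\cite{stromquist}; see Hashimoto~\cite{hashimoto} and
Suetsugu~\cite{suetsugu} for recent reductions of this kind. The device also
reduces the mis\`ere theorem to that of Xu and Zhu, but such a reduction
leaves the work inside the cited result. Our proof assumes nothing from
\cite{omiya} or~\cite{xu}, and we recover the theorem of Xu and Zhu
afterwards.

\section{Preliminaries}

\subsection{Position}

A \emph{position} $S=(x_1,\dots,x_n)$ lists the heap sizes in the order
$x_1\geq\dots\geq x_n\geq0$. Empty heaps do not affect play, so we take
$n\geq3$. The position is \emph{terminal} if $x_1=0$. A \emph{follower} of $S$
is a position reached from $S$ in one move, with the heaps sorted again.

\subsection{N-Position and P-Position}

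We call $S$ an \emph{N-position} if the player about to move can force a win,
and a \emph{P-position} otherwise. This label is the \emph{outcome} of $S$.
The terminal position has outcome P in normal play and N in mis\`ere play.
Under either convention, a nonterminal position is a P-position exactly when
none of its followers is.

\section{Mis\`ere $k$-Bounded Greedy Nim}

\subsection{The Rule of Mis\`ere $k$-Bounded Greedy Nim}

Fix an integer $k\geq1$. A move takes between $1$ and $k$ stones from a
largest heap. In other words, it replaces $x_1$ by an integer $y\geq0$ with
$x_1-k\leq y<x_1$. Whoever takes the last stone loses.

\subsection{Solution for $k$-Bounded Greedy Nim}

For $k=1$ the game lasts as many moves as there are stones, so the mis\`ere
P-positions are those with an odd number of stones. From now on let $k\geq2$.
All congruences are modulo $k+1$, and $R(a)\in\{0,\dots,k\}$ is the residue of
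$a$. We state the results in the notation of~\cite{omiya,xu}.

\begin{definition}[\cite{xu}]
Put $\beta(S)=0$ if $x_3=0$. Otherwise, let $\beta(S)$ be the number of
indices $j\geq3$ with $x_j=x_3$. The triple $(x_1,x_2,x_3)$ is
\emph{$k$-good} in the following three cases:
\begin{enumerate}[label=(\arabic*)]
\item $R(x_2-x_3)=0$ and $R(x_1-x_2)=k$;
\item $1\leq R(x_2-x_3)\leq k-1$ and $R(x_1-x_2)=0$;
\item $R(x_2-x_3)=k$ and $R(x_1-x_2)=1$.
\end{enumerate}
\end{definition}

\begin{theorem}[Xu and Zhu~\cite{xu}]\label{thm:normal}
For $k\geq2$, the P-positions of normal play $k$-Bounded Greedy Nim are
exactly the positions $S$ such that either $\beta(S)$ is even and
$R(x_1-x_2)=0$, or $\beta(S)$ is odd and $(x_1,x_2,x_3)$ is $k$-good.
\end{theorem}

\begin{definition}[\cite{omiya}]
The pair $(x_1,x_2)$, where zero entries are allowed, is \emph{$k$-nice} in
the following three cases:
\begin{enumerate}[label=(\arabic*)]
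\item $R(x_2)=1$ and $R(x_1)=0$;
\item $R(x_2)\geq2$ and $R(x_1-x_2)=0$;
\item $R(x_2)=0$ and $R(x_1)=1$.
\end{enumerate}
\end{definition}

Our goal is the following theorem.

\begin{theorem}[Omiya, Yoshinaka and Shinohara~\cite{omiya}]\label{thm:main}
For $k\geq2$, the P-positions of mis\`ere $k$-Bounded Greedy Nim are exactly
the positions $S$ that satisfy one of these conditions:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $x_3\leq1$, $\beta(S)$ is even, and $(x_1,x_2)$ is $k$-nice;
\item $x_3\leq1$, $\beta(S)$ is odd, and $R(x_1-x_2)=0$;
\item $x_3\geq2$, $\beta(S)$ is even, and $R(x_1-x_2)=0$;
\item $x_3\geq2$, $\beta(S)$ is odd, and $(x_1,x_2,x_3)$ is $k$-good.
\end{enumerate}
\end{theorem}

Section~\ref{sec:balanced} turns (i)--(iv) into one congruence, and
Section~\ref{sec:proof} proves Theorem~\ref{thm:main} in that form.
Section~\ref{sec:normal} then deduces Theorem~\ref{thm:normal}.

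\subsubsection{Balanced Positions}\label{sec:balanced}

\begin{definition}[balanced position]
The \emph{tail} of $S$ is the multiset
\[
  T=\{x_3,\dots,x_n,1\},
\]
which includes one extra $1$. Let $c=\max T=\max\{x_3,1\}$. Define a
permutation $\sigma_T$ of the residue classes modulo $k+1$ as follows. If $c$
occurs an odd number of times in $T$, then $\sigma_T$ exchanges the classes of
$c-1$ and $c$ and fixes all others. Otherwise $\sigma_T$ is the identity. We
call $S$ \emph{balanced} if
\[
  x_1\equiv\sigma_T(x_2).
\]
\end{definition}

Since $\sigma_T$ is its own inverse, this condition is symmetric in $x_1$ and
$x_2$.

\begin{fact}\label{fact:translate}
A position is balanced if and only if it satisfies one of
\textup{(i)--(iv)}.
\end{fact}

\begin{proof}
If $x_3\leq1$, then $c=1$ occurs $\beta(S)+1$ times in $T$. If $x_3\geq2$,
then $c=x_3$ occurs $\beta(S)$ times. When this multiplicity is even, being
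balanced means $x_1\equiv x_2$, as in (ii) and (iii). When it is odd, being
balanced means
\begin{equation}\label{eq:swap}
  x_1\equiv
  \begin{cases}
    c-1 & \text{if } x_2\equiv c,\\
    x_2 & \text{if } x_2\not\equiv c \text{ and } x_2\not\equiv c-1,\\
    c   & \text{if } x_2\equiv c-1.
  \end{cases}
\end{equation}
Line by line, this is the definition of $k$-nice when $c=1$ and of $k$-good
when $c=x_3$, as in (i) and (iv).
\end{proof}

\begin{fact}\label{fact:move}
Let $S'$ be the follower of $S$ obtained by replacing $x_1$ by $y$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $y\geq x_3$, then $S'$ is balanced if and only if
$y\equiv\sigma_T(x_2)$.
\item If $y<x_3$, then $c=x_3$, the two largest heaps of $S'$ are $x_2$ and
$c$, and the tail $T'$ of $S'$ is $T$ with one copy of $c$ replaced by $y$.
\end{enumerate}
\end{fact}

\begin{proof}
In (a), the tail is unchanged and the two largest heaps are $y$ and $x_2$. By
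symmetry, their order is irrelevant. In (b), $x_3>y\geq0$ gives $c=x_3$, and
the rest follows by sorting the heaps.
\end{proof}

\begin{lemma}\label{lem:close}
If $S$ is balanced, $c\leq x_2$, $x_1-x_2<k$ and $x_1-c\leq k$, then
$x_1=x_2$.
\end{lemma}

\begin{proof}
As $S$ is balanced, $x_1$ is congruent to $x_2$, to $x_2-1$, or to $c$. If
$x_1>x_2\geq c$, the first two possibilities give $x_1-x_2\geq k$ and the
third gives $x_1-c\geq k+1$, contrary to the hypotheses.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By Fact~\ref{fact:translate}, we must show that the mis\`ere P-positions are
the balanced positions. We use induction on the number of stones. The terminal
position is an N-position, and it is not balanced because there
$\sigma_T(0)\equiv1$. So let $S$ be nonterminal, which implies $c\leq x_1$. By
the induction hypothesis, it suffices to show that $S$ has a balanced follower
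exactly when $S$ is not balanced.

\paragraph{Necessity.}
($S$ is not balanced $\implies$ some follower of $S$ is balanced)

\smallskip\noindent
The set $W=\{x_1-k,\dots,x_1\}$ contains exactly one integer of each residue
class. Take $y\in W$ with $y\equiv\sigma_T(x_2)$. Then $y<x_1$, since $S$ is
not balanced. If $y\geq x_3$, replacing $x_1$ by $y$ is a legal move and gives
a balanced follower by Fact~\ref{fact:move}(a).

Suppose $y<x_3$. Then $y<x_2\leq x_1$ and $y<c\leq x_1$, so $y$, $x_2$, $c-1$
and $c$ all lie in $W$. As $\sigma_T$ sends the class of $x_2$ to the class of
the smaller element $y$ of $W$, the multiplicity of $c$ in $T$ is odd,
$x_2=c$, and $y=c-1$. In particular $y\geq0$, so the move is again legal. By
Fact~\ref{fact:move}(b), the two largest heaps of the follower both equal $c$,
and its tail $T'$ contains $c-1$ and an even number of copies of $c$. If this
number is positive, $\sigma_{T'}$ is the identity. If it is zero, then
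$\max T'=c-1$, and $\sigma_{T'}$ can move only the classes of $c-2$ and $c-1$.
Since $k\geq2$, in both cases $\sigma_{T'}$ fixes the class of $c$, so the
follower is balanced.

\paragraph{Sufficiency.}
($S$ is balanced $\implies$ no follower of $S$ is balanced)

\smallskip\noindent
Suppose that $S$ is balanced and that replacing $x_1$ by $y$ gives a balanced
follower $S'$. Since $y\not\equiv x_1\equiv\sigma_T(x_2)$,
Fact~\ref{fact:move}(a) rules out $y\geq x_3$. Hence Fact~\ref{fact:move}(b)
applies, and
\[
  x_1-k\leq y<c\leq x_2\leq x_1 .
\]
Thus $x_1-x_2\leq x_1-c<k$, and Lemma~\ref{lem:close} gives $x_1=x_2$. The
lemma also applies to $S'$: its two largest heaps $x_2$ and $c$ differ by less
than $k$, and $c'=\max T'$ satisfies $x_2-k\leq y\leq c'\leq c$. It gives
$x_2=c$.

So in both $S$ and $S'$ the two largest heaps equal $c$, and therefore both
$\sigma_T$ and $\sigma_{T'}$ fix the class of $c$. But $T'$ has one copy of
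$c$ fewer than $T$. One of the two tails thus has $c$ as its maximum with odd
multiplicity, and its permutation moves the class of $c$. This contradiction
proves Theorem~\ref{thm:main}.\qed

\subsubsection{Relation to Normal Play}\label{sec:normal}

The next fact explains the extra $1$ in the tail. Let $S^+$ be $S$ with one
more heap, of size $1$.

\begin{fact}\label{fact:plus}
The outcome of $S$ under either convention equals the outcome of $S^+$ under
the other.
\end{fact}

\begin{proof}
If $S$ is terminal, then $S^+$ is a single stone, which has outcome N in
normal play and P in mis\`ere play, as required. Otherwise a largest heap of
$S$ is also a largest heap of $S^+$. The followers of $S^+$ are then exactly
the positions $(S')^+$ with $S'$ a follower of $S$, and induction applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
By Fact~\ref{fact:plus} and Section~\ref{sec:proof}, $S$ is a normal play
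P-position exactly when $S^+$ is balanced.

If $x_2\geq1$, then $S^+$ has largest heaps $x_1,x_2$ and tail
$\{x_3,\dots,x_n,1,1\}$. The multiplicity of the maximum of this tail has the
parity of $\beta(S)$. For even $\beta(S)$ the condition is therefore
$x_1\equiv x_2$. For odd $\beta(S)$ the maximum is $x_3$, and the condition is
\eqref{eq:swap} with $c=x_3$, which says that $(x_1,x_2,x_3)$ is $k$-good.

If $x_2=0$, then $\beta(S)=0$. The two largest heaps of $S^+$ are $x_1$ and
$1$ in some order, and its tail is $\{0,\dots,0,1\}$. So $S^+$ is balanced
exactly when $x_1\equiv0$, that is, when $R(x_1-x_2)=0$.
\end{proof}

\section{Mis\`ere Greedy Nim}

\subsection{The Rule of Mis\`ere Greedy Nim}

Here a move takes any positive number of stones from a largest heap, and
taking the last stone again loses. Heaps never grow, so play from $S$ is the
same as in mis\`ere $k$-Bounded Greedy Nim for any positive $k\geq x_1$.

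\subsection{Theorem and Proof}

Let $\alpha(S)$ be the number of nonempty heaps of size $x_1$. The following
result is proved directly in~\cite{omiya}, where it is also noted to be a
special case of Theorem~\ref{thm:main}. We derive it from the congruence.

\begin{theorem}[\cite{omiya}]
The P-positions of mis\`ere Greedy Nim are exactly the positions $S$ such that
either $x_1\leq1$ and $\alpha(S)$ is odd, or $x_1\geq2$ and $\alpha(S)$ is
even.
\end{theorem}

\begin{proof}
If $x_1\leq1$, the game lasts exactly $\alpha(S)$ moves, and the claim
follows. Let $x_1\geq2$ and take $k=x_1$. The integers $0,\dots,x_1$ are
pairwise incongruent and include $x_2$, $c-1$ and $c$. Hence $\sigma_T$ moves
the class of $x_1$ exactly when $T$ contains an odd number of copies of $x_1$.
If $\alpha(S)=1$, then $T$ contains none and $x_2\not\equiv x_1$, so $S$ is
not balanced. If $\alpha(S)\geq2$, then $x_2=x_1$ and $T$ contains
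$\alpha(S)-2$ copies, so $S$ is balanced exactly when $\alpha(S)$ is even.
\end{proof}

\section{Conclusion}

\subsection{Results}

For $k\geq2$, the P-positions of mis\`ere $k$-Bounded Greedy Nim are those
with $x_1\equiv\sigma_T(x_2)$. In this form, the theorem of Omiya, Yoshinaka
and Shinohara has a short proof directly from the rules. The proof also shows
that removing $R(x_1-\sigma_T(x_2))$ stones is a winning move from every
nonterminal N-position. The theorem of Xu and Zhu and the solution of mis\`ere
Greedy Nim are consequences.

\subsection{Future work}

Our argument concerns outcomes only, and it relies on the amounts
$0,1,\dots,k$ forming a complete system of residues modulo $k+1$. It would be
interesting to know whether a similar symmetric description exists for the
Grundy values, or for greedy games with other sets of permitted removals.

\begin{thebibliography}{9}

\bibitem{albert}
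Michael~H. Albert and Richard~J. Nowakowski.
\newblock Nim restrictions.
\newblock {\em Integers}, 4:G01, 2004.

\bibitem{bouton}
Charles~L. Bouton.
\newblock Nim, a game with a complete mathematical theory.
\newblock {\em Annals of Mathematics}, 3(1/4):35--39, 1901--1902.

\bibitem{hashimoto}
Kengo Hashimoto.
\newblock Partizan Serial Nim.
\newblock arXiv:2608.19876, 2026.

\bibitem{omiya}
Nanako Omiya, Ryo Yoshinaka, and Ayumi Shinohara.
\newblock Mis\`ere Greedy Nim and Mis\`ere Bounded Greedy Nim.
\newblock arXiv:2506.04657, 2025.

\bibitem{schwartz}
Benjamin~L. Schwartz.
\newblock Some extensions of Nim.
\newblock {\em Mathematics Magazine}, 44(5):252--257, 1971.

\bibitem{stromquist}
Walter Stromquist and Daniel Ullman.
\newblock Sequential compounds of combinatorial games.
\newblock {\em Theoretical Computer Science}, 119(2):311--321, 1993.

\bibitem{suetsugu}
Koki Suetsugu.
\newblock A duality of mis\`ere games and play with a pass.
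\newblock arXiv:2607.18682, 2026.

\bibitem{xu}
Rongxing Xu and Xuding Zhu.
\newblock Bounded greedy Nim.
\newblock {\em Theoretical Computer Science}, 746:1--5, 2018.

\end{thebibliography}

\end{document}
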